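# Asymptotically tight memory–reading trade-offs for limiting state of charge estimators of multi-cell lithium-ion batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum state of charge (SOC) of a series battery pack can be estimated with two continuous states and a logic variable, provided all cell voltages are watched permanently. We determine how many voltage readings are really needed. We consider equivalent circuit models with known parameters and well-spread capacities, initially at rest, and deterministic estimators that know the current and retain $B$ bits of voltage information. Let $\varepsilon$ be the required accuracy, $\Delta$ the SOC drift between the extreme cells over a discharge, and $K=\Delta/\varepsilon$. Let $K\to\infty$, with $1/\varepsilon$ and the number of cells at most polynomial in $K$. From logarithmic memory upwards, the optimal worst-case number of readings per cell and per discharge is $\Theta(1+\log K/\log B)$. For $B=K^\gamma$ it tends to exactly $\lceil 1/(2\gamma)\rceil$, whenever $1/(2\gamma)$ is not an integer. If the current may change sign and $B$ is below a constant times $\sqrt K$, the cost becomes $\Theta(K/B^2)$ per cell and per unit of charge throughput.

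## I. Introduction

A series pack must stop discharging when its emptiest cell does, and the identity of this *limiting cell* varies with time. Khalil, Postoyan, Raël and Nešić [1] track the minimum SOC of $N$ cells with a hybrid estimator of dimension two; they treat both extremes in [2]. The saving in [1] concerns memory, since the switching logic still tests the voltages of all cells at all times. At the opposite end, an estimator with one state per cell can update each cell rarely, as in bar-delta filtering [3]. It is natural to ask whether little memory and few readings can be had together. Rescanning the pack whenever the estimate may have drifted by $\varepsilon$ costs of the order of $K$ readings per cell and per discharge.

In this work, we find how far this cost can be reduced, under the assumptions and in the asymptotic regime stated in the abstract. With the memory of a digital implementation of [1], that is, a bounded number of words, the optimum for a discharge is $\Theta(\log K/\log\log K)$ readings per cell. This is exponentially less than rescanning, but it is unbounded. With more memory the optimum follows a staircase: $h$ readings per cell become sufficient at $B=K^{1/(2h)+o(1)}$. When the current may change sign, rescanning can be improved by a factor of order $B^2$ and no more. The lower bounds hold with noise-free voltages, and even if any number of current-driven filters is available for free.

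The closest earlier results are geometric. The minimum SOC is a lower envelope of lines with known slopes, which is dual to the convex hull of sorted points. Chan and Chen [4] compute such a hull from read-only memory in expected time $O(N\log_pN)$ with $O(p\log_pN)$ words; see also [5], [6]. The known time–space lower bound for hulls comes from sorting [7], so it does not apply to sorted input. We are not aware of an earlier superlinear bound for sorted input with random access, or of a result with the exact constant. Counting readings of moving data goes back to Kahan [8].

Sections II and III give the notation and the model. Section IV describes the estimators, and Section V states and proves the bounds. Section VI evaluates an example and Section VII concludes.

## II. Notation and preliminaries

Logarithms are in base 2. We write $|P|$ for the length of an interval $P$ and $|S|$ for the cardinality of a finite set $S$. Unless stated otherwise, the constants $C_0,C_1$ and those in $O(\cdot)$, $\Omega(\cdot)$, $\Theta(\cdot)$ depend only on the constant $\kappa$ in SA2 below. Several jumps of a hybrid solution may occur at the same time $t$. The value of a variable at time $t$ means its value after the last of them.

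## III. Battery pack modeling

### A. Cells

As in [1], cell $i\in\{1,\dots,N\}$ carries the pack current $u$ and obeys

$$
\begin{aligned}
\dot U_{RC,i}&=-\frac{U_{RC,i}}{\tau_{d,i}}+\frac{u}{C_{d,i}},\qquad \dot{SOC}_i=-\frac{u}{3600Q_i},\\
y_i&=-U_{RC,i}-R_{\mathrm{int},i}u+V_{OCV}(SOC_i).
\end{aligned}\tag{1}
$$

**Standing Assumption 1 (SA1).** The parameters and $V_{OCV}$ are constant in time and known. The map $V_{OCV}$ is continuously differentiable on $\mathbb R$, with $0<a_1\le V_{OCV}'\le a_2$. Initially $U_{RC,i}(0)=0$ for all $i$. □

### B. Limiting cell

Number the cells so that $Q_1\ge\dots\ge Q_N$, with $Q_1>Q_N$. Let $L>0$ be the usable charge in Ah and let $\varepsilon>0$ be the required accuracy. Define

$$
q(t):=\frac{1}{3600L}\int_0^tu,\qquad \Delta:=\frac L{Q_N}-\frac L{Q_1},\qquad b_i:=\frac1\Delta\Big(\frac L{Q_i}-\frac L{Q_1}\Big)\in[0,1],
$$

as well as $K:=\Delta/\varepsilon$ and the word length $w:=\log(N/\varepsilon)$.

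A càdlàg current is *admissible* if $q(t)\in[0,1]$ for all $t$. It is a *discharge* if moreover $u\ge0$. An initial condition is admissible if $SOC_i(0)\in[L/Q_i,1]$ for all $i$, so that every SOC stays in $[0,1]$.

Write $SOC_i(0)=1-\Delta/2+\Delta s_i$. Then

$$
SOC_{\min}=1-\frac\Delta2-\frac L{Q_1}q+\Delta F(q),\qquad F:=\min_ix_i,\qquad x_i(q):=s_i-b_iq. \tag{2}
$$

Estimating $SOC_{\min}$ within $\varepsilon$ thus means estimating the concave function $F$ within $1/K$ at the present value of $q$. The slopes $b_i$ are known and the offsets $s_i$ are not.

**Standing Assumption 2 (SA2).**

(i) $K\ge16$ and $L/Q_N+2\Delta\le1$.

(ii) Every closed interval of length $r\ge K^{-1/2}$ contains $b_i$ for at most $\kappa rN$ indices $i$. □

Item (i) makes every $s\in[-\frac32,\frac12]^N$ admissible. Every admissible $s$ satisfies $|s_i|\le1/\Delta$. Item (ii) says that the capacities are well spread. It holds with $\kappa=2$ if the $b_i$ are evenly spaced and $N\ge\sqrt K$. It implies $\kappa\ge1$ and $\sqrt K\le\kappa N$.

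### C. Estimators with finite memory

A *$B$-bit estimator* has a logic variable $\xi$ that takes at most $2^B$ values, has a fixed initial value and is constant on flows.

- Whether a jump occurs at time $t$, which cell (if any) is *read* at that jump, and the estimate $\widehat{SOC}(t)$ are arbitrary functions of $\xi$ and of the current history $u|_{[0,t]}$.
- The new value $\xi^+$ is an arbitrary function of the same data and of the voltage $y_i(t)$ that is read.

We require solutions to be unique and defined for all $t\ge0$, with finitely many jumps in bounded time. The estimator is *accurate* for a current if $|\widehat{SOC}(t)-SOC_{\min}(t)|\le\varepsilon$ for all $t\ge0$ and all admissible initial conditions.

Only stored voltage information and readings are charged. Computation, parameter tables and states driven by $u$ alone are free. A sampled implementation of [1] that holds its SOC estimate to $O(w)$ bits is an $O(w)$-bit estimator.

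By SA1, $U_{RC,i}(t)$ is a function of the current history, so a reading of cell $i$ reveals $s_i$.

**Remark 1.** Our designs can also be run with just two continuous states, namely $q$ and the shared filter $\dot{\overline U}_{RC}=-\overline U_{RC}/\tau_d+u$, $\overline U_{RC}(0)=0$, of [1]. The error $e_i:=U_{RC,i}-\overline U_{RC}/C_{d,i}$ satisfies

$$\dot e_i=-e_i/\tau_d+(1/\tau_d-1/\tau_{d,i})U_{RC,i}.$$

Inverting $V_{OCV}$ then gives $SOC_i$ within $\nu:=\frac{\tau_dd}{a_1}\max_i\sup_t|U_{RC,i}(t)|$, where $d:=\max_i|1/\tau_d-1/\tau_{d,i}|$. Proposition 2 and Theorem 2(i) tolerate errors of $1/(2K)$ on the $s_i$, so they apply to this implementation when $\nu\le\varepsilon/2$. Proposition 3 needs exact readings, which this implementation provides when $d=0$. □

## IV. Hybrid designs

### A. Summary of a set of cells

For a nonempty set $S$ of cells, let $\mathrm{sp}(S):=\max_Sb_i-\min_Sb_i$. Take an integer $k\ge1$, a number $\delta\ge1/K$ and an interval $P=[q_0,q_0+\ell]\subseteq[0,1]$, $\ell>0$, such that

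$$|P|\,\mathrm{sp}(S)\le A:=k^2\delta. \tag{3}$$

Read each cell of $S$ once, obtaining values $\tilde s_i$. Put $\underline b:=\min_Sb_i$, $\alpha_i:=(\tilde s_i-b_iq_0)/A$ and $\beta_i:=\ell(b_i-\underline b)/A\in[0,1]$. The *summary* consists of the running minima

$$g_j:=\min_i\big\lfloor4k^2(\alpha_i-\beta_ij/k+\beta_i^2/2)\big\rfloor,\qquad j=0,\dots,2k.$$

It defines, for $\theta\in[0,1]$,

$$\widehat F(q_0+\ell\theta):=-\underline b\ell\theta+A\min_{\beta\in[0,1]}\max_j\Big[\frac{g_j}{4k^2}+\beta\Big(\frac jk-\theta\Big)-\frac{\beta^2}2\Big]. \tag{4}$$

This is a one-pass version of the square-root approximation of convex functions due to Dudley [9] and Bronshtein [10].

### B. Multi-level estimator

This estimator is for discharges. Given an integer $h\ge1$ and $\eta\in(0,1)$, set

$$\delta_l:=K^{-l/h},\qquad k:=\lceil4K^{1/(2h)}\rceil,\qquad M:=\lceil12h\eta^{-1}\log K\rceil.$$

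The estimator traverses a tree of depth $h$ as $q$ increases. A node is an interval $J$ cut into at most $M$ closed *pieces* $P$, each carrying a set $S(P)$ of cells. The root has level 1 and the single piece $[0,1]$, which carries all cells.

When $q$ enters a node of level $l$, each cell of $S:=\bigcup_PS(P)$ is read once. The readings feed the summaries of all the pieces, with $\delta=\delta_l$. This defines $\widehat F$ on $J$, using the left piece at a common endpoint. If $l=h$, then $\widehat F(q)$ is the estimate of $F(q)$. Otherwise the children are defined as follows.

1. For $i\in S$, let $T_i$ be the smallest closed interval that contains every $q\in J$ with
$$\widehat F(q)+b_iq\ge\sup_{q'\in J}\big(\widehat F(q')+b_iq'\big)-2\delta_l. \tag{5}$$
For an interval $P\subseteq J$, let $S'(P):=\{i\in S:T_i\cap P\ne\emptyset\}$.
2. Starting from $J$, recursively bisect every interval $P$ with $|P|\,\mathrm{sp}(S'(P))>16\delta_l$. The resulting intervals, with their sets $S'(P)$, are the pieces of the next level.
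3. Number the cut points from left to right and keep one residue class modulo $M$. Choose the class that minimizes the number of pairs formed by a cell $i$ and a kept point in $T_i$. The kept points divide $J$ into the children, each of which has at most $M$ pieces.

Step 3 is the shifting device of Hochbaum and Maass [11].

### C. Estimator with logarithmic memory

This estimator is also for discharges. It rounds each $s_i$ down to a multiple of $1/K$. In its description and analysis, $x_i$ denotes the rounded line, and $\iota(q)$ is the smallest index minimizing $x_i(q)$. Let $k:=\lceil(\log K)^{1/3}\rceil$.

A node is an interval $J=[q_0,q_k]$ with equally spaced points $q_0<\dots<q_k$, together with an increasing list $S\supseteq\iota(J)$ of cells. The root is $[0,1]$ with all cells. When $q$ enters $J$, the estimator proceeds as follows.

1. It reads $S$ to find $i_-:=\iota(q_0)$ and $i_+:=\iota(q_k)$. If $|J|(b_{i_+}-b_{i_-})\le1/K$, the node is a leaf and the estimate on $J$ is $x_{i_-}(q)$.
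2. Otherwise it cuts $S$ into at most $4k$ consecutive blocks of $\lambda:=\lceil|S|/(4k)\rceil$ cells, the last possibly shorter. Let $X_c$ be the minimum of the lines of block $c$, and let $c(a)$ be the block containing $\iota(q_a)$. For $c(0)\le c<c(k)$, let $a_c$ be the least $a$ with $X_{c+1}(q_a)<X_c(q_a)$, or $k+1$ if there is none. The estimator checks whether $a_c$ is nondecreasing in $c$. If so, the node is *regular*.
3. When $q$ reaches $q_{a-1}$, $1\le a\le k$, it computes $c(a)$. In a regular node, it starts at $c=c(a-1)$ and advances while $c<c(k)$ and $a_c\le a$. In an irregular node, it reads all of $S$.
4. The child $[q_{a-1},q_a]$ receives blocks $c(a-1)$ to $c(a)$. In an irregular node, the first block $c$ with $a_c<a_{c-1}$ is *discarded*, that is, withheld from every child.

## V. Guarantees

### A. Main results

We begin with the lower bound.

**Proposition 1.** Let $h\ge1$ be an integer, $\eta\in(0,1)$ and $B\ge1$, with

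$$50\kappa hB\le\eta^2K^{1/(2h)}. \tag{6}$$

There is a probability law for $s$ on $[-\frac12,\frac12]^N$ with the following property. Take any admissible current and times $t'<t''$ with $q(t')=0$ and $q(t'')=1$. If a $B$-bit estimator has error at most $\varepsilon$ on $(t',t'']$ for every $s$ in the support of the law, then its expected number of readings in $(t',t'']$ is at least $(1-\eta)hN$. □

Nothing is assumed about what happens up to time $t'$. A long transient therefore does not help, and the cost is paid again at every discharge. The next two propositions give the matching designs.

**Proposition 2.** The estimator of Section IV-B is accurate for every discharge, even if each reading gives $s_i$ only within $1/(2K)$. It makes at most $(1+\eta)hN$ readings and uses $O\big(\eta^{-1}h^2w(K^{1/(2h)}+w)\big)$ bits. □

**Proposition 3.** With exact readings, the estimator of Section IV-C is accurate for every discharge. It makes $O(N\log K/\log\log K)$ readings and uses $O(w)$ bits. □

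Let $R(B)$ be the least worst-case number of readings in a discharge, divided by $N$, among $B$-bit estimators that are accurate for all discharges. Readings at $t=0$ are included.

**Theorem 1.** Consider packs and accuracies satisfying SA1 and SA2, with $\kappa$ fixed, $K\to\infty$ and $w/\log K$ bounded.

(i) There is $C_0$ such that, for all $B\ge C_0w$,
$$R(B)=\Theta\Big(1+\frac{\log K}{\log B}\Big),$$
with constants that may also depend on the bound on $w/\log K$.

(ii) If $B=K^{\gamma+o(1)}$, where $\gamma>0$ and $1/(2\gamma)$ is not an integer, then
$$R(B)\to\Big\lceil\frac1{2\gamma}\Big\rceil.$$

(iii) If $\log B/\log K\to0$ and $\log B/\log\log K\to\infty$, then
$$R(B)=(1+o(1))\frac{\log K}{2\log B}.\qquad\square$$

Currents that change sign are much more expensive. Let $\Lambda(t):=\int_0^t|\dot q|$ be the charge throughput.

**Theorem 2.** Under SA1 and SA2, there is $C_1$ such that the following holds.

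(i) If $B\ge C_1w$, some $B$-bit estimator is accurate for all admissible currents and makes at most $N(1+C_1K\Lambda(t)/B^2)$ readings in $[0,t]$, for every $t$. It tolerates errors of $1/(2K)$ on the $s_i$.

(ii) If $1\le B\le\sqrt K/(200\kappa)$, there is an admissible square-wave current, of any prescribed amplitude, with the following property. For every $B$-bit estimator accurate for this current, and every $t$ equal to a whole number of periods, some admissible initial condition forces at least $NK\Lambda(t)/(400\kappa B)^2$ readings in $[0,t]$. □

### B. Proofs

#### 1) Proof of Proposition 1

We hide slightly emptier cells at $h$ different scales, and show that each scale forces its own reading of almost every cell. Conditioning on the memory at the start of a time window is the idea of Borodin and Cook [12]. Decision trees assisted by a few bits are studied in [13].

*The law.* Let $k:=\lceil K^{1/(2h)}\rceil-1$ and $r_l:=k^{-l}$. By (6),

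$$k\ge49\kappa hB/\eta^2\ge49,\qquad r_l^2>1/K\quad(1\le l\le h). \tag{7}$$

Put $p:=\eta/(12h)$ and $p_l:=p/(\kappa Nr_l)\le p$. *Mark* each pair $(i,l)$, $1\le l\le h$, independently with probability $p_l$. Let $\rho_i$ be the largest $3r_l$ such that $(i,l)$ is marked, or $0$ if there is none. Set $s_i:=(b_i^2-\rho_i^2)/2\in[-\frac12,\frac12]$. Then

$$2F(q)+q^2=\min_j\big[(q-b_j)^2-\rho_j^2\big]. \tag{8}$$

*Deadlines and windows.* Identify each value of $q$ with the first time in $[t',t'']$ at which it is attained. We count readings only of cells with $b_i>2r_1$. By SA2, this omits at most $2\kappa N/k$ cells.

At level $l$, such a cell has the *deadline* $q_{i,l}:=b_i-2r_l>0$. It belongs to *group* $g\in\{0,\dots,k^{l-1}-1\}$ if $gr_{l-1}<b_i\le(g+1)r_{l-1}$. The *start* of the group is $a:=\max\{0,(g-1)r_{l-1}\}$, and the *window* of $(i,l)$ is $(a,q_{i,l}]$. We have $a<q_{i,l}$, and $q_{i,l-1}\le a$ for $l\ge2$. Hence the $h$ windows of a cell are disjoint.

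Call $(i,l)$ *quiet* if there is no marked pair $(j,m)$ with $m\le l$ and $|b_j-q_{i,l}|<3r_m$. A quiet pair is itself unmarked. By SA2 and a union bound,

$$\mathbb P\big((i,l)\text{ is not quiet}\big)\le\sum_{m\le l}6\kappa r_mNp_m\le6hp=\eta/2. \tag{9}$$

Evaluate (8) at $q_{i,l}$. If $(i,l)$ is quiet, the value is at least $-9r_{l+1}^2\ge-r_l^2$. If $(i,l)$ is marked, it is at most $4r_l^2-9r_l^2=-5r_l^2$. The two values of $F(q_{i,l})$ differ by at least $2r_l^2>2/K$. Therefore

$$\text{no estimate at }q_{i,l}\text{ is accurate both in a quiet case and in a marked case.} \tag{10}$$

*Few quiet cells go unread.* Fix a level $l$ and a group $\Gamma$. Condition on all marks except the level-$l$ marks of $\Gamma$, which form a vector $z\in\{0,1\}^\Gamma$. Let $W(z)$ be the value of $\xi$ at the start of the group. Let $D(z)$ be the set of $i\in\Gamma$ such that $(i,l)$ is quiet and cell $i$ is not read in its window. Define the subcube

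$$\mathcal C(z):=\{v\in\{0,1\}^\Gamma:\ v_i=z_i\text{ for all }i\notin D(z)\}.$$

We claim that $\mathcal C(z)\cap\mathcal C(z')=\emptyset$ whenever $z\ne z'$ and $W(z)=W(z')$.

Suppose not. Then $E:=\{i:z_i\ne z_i'\}\subseteq D(z)\cup D(z')$. Let $i\in E$ have the earliest deadline. The two runs leave the start $a$ with the same memory and the same current, and cells outside $E$ have the same voltages in both. So the runs agree until a cell $j\in E$ is read, and that reading occurs in both runs. It cannot occur in $(a,q_{i,l}]$, because this interval lies in the window of $(j,l)$ and $j\in D(z)\cup D(z')$. The two estimates at $q_{i,l}$ are thus equal. But $(i,l)$ is quiet in one run, hence unmarked there and marked in the other. This contradicts (10) and proves the claim.

Since $W$ takes at most $2^B$ values and $z$ vanishes on $D(z)$, the claim gives

$$2^B\ge\sum_z\mathbb P(\mathcal C(z))=\mathbb E\,(1-p_l)^{-|D(z)|}\ge\mathbb E\,2^{p_l|D(z)|}\ge2^{p_l\mathbb E|D(z)|},$$

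where the last step is Jensen's inequality. Thus $\mathbb E|D|\le B/p_l$, and this remains true after removing the conditioning.

*Conclusion.* Sum over the $k^{l-1}$ groups. The expected number of quiet pairs of level $l$ that are unread in their window is at most

$$\frac{k^{l-1}B}{p_l}=\frac{12\kappa hBN}{\eta k}\le\frac{\eta N}4,$$

by (7). Also $2\kappa N/k\le\eta N/4$. With (9), at least $(1-\eta)N$ cells are read in their level-$l$ window on average. The windows of a cell are disjoint, so we may add these counts over $l=1,\dots,h$. ∎

#### 2) Proof of Proposition 2

We first analyze the summary.

**Lemma 1.** If (3) holds and $|\tilde s_i-s_i|\le1/(2K)$, then $|\widehat F-\min_{i\in S}x_i|\le\delta$ on $P$. After each reading, the summary can be encoded by $g_0$ and $8k$ further bits, hence by $O(k+w)$ bits.

*Proof.* Let $f(\theta):=\min_i(\alpha_i-\beta_i\theta)$ and $G(v):=\min_i(\alpha_i-\beta_iv+\beta_i^2/2)$, so that $g_j=\lfloor4k^2G(j/k)\rfloor$. Put

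$$H(\beta,v):=G(v)+\beta(v-\theta)-\beta^2/2.$$

For every $i$ and $v$ we have $H(\beta_i,v)\le\alpha_i-\beta_i\theta$. On the other hand, $G(v)\ge f(\theta)-(v-\theta)^2/2$, which gives $H(\beta,v)\ge f(\theta)-(v-\theta-\beta)^2/2$. Some $j/k$ is within $1/(2k)$ of $\theta+\beta\in[0,2]$. Therefore

$$f(\theta)-\frac1{8k^2}\le\min_{\beta\in[0,1]}\max_jH(\beta,j/k)\le f(\theta).$$

Adding the rounding and reading errors, the error of (4) is at most $\delta/8+\delta/4+\delta/2\le\delta$.

After any number of readings, $G$ is concave with slopes in $[-1,0]$. The $2k$ integers $\lfloor4k^2(G(j/k)-G((j+1)/k))\rfloor$ thus form a nondecreasing sequence in $\{0,\dots,4k\}$. There are $\binom{6k}{2k}\le2^{6k}$ such sequences. Each $g_j-g_{j+1}$ exceeds the corresponding integer by $0$ or $1$, which takes $2k$ more bits. Finally, $|g_0|=O(1/\varepsilon+k^2)$. ∎

*Accuracy.* We show by induction that, for each piece $P$ of level $l$, the set $S(P)$ contains every cell that is limiting somewhere in $P$, and $|P|\,\mathrm{sp}(S(P))\le16\delta_{l-1}$. This holds at the root.

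Suppose it holds in a node of level $l$. Since $16\delta_{l-1}\le k^2\delta_l$, Lemma 1 gives $|\widehat F-F|\le\delta_l$ on $J$. If cell $i$ is limiting at $q\in J$, then $i\in S$ and

$$F(q')+b_iq'\le s_i=F(q)+b_iq\qquad\text{for all }q'.$$

So (5) holds and $q\in T_i$. Together with the stopping rule in step 2, this proves the assertion for the children. At level $h$ the error is at most $\delta_h=1/K$.

*Readings.* Consider a node of level $l<h$. Every $q$ satisfying (5) obeys

$$F(q)+b_iq\ge F(q')+b_iq'-4\delta_l\qquad\text{for all }q'\in J.$$

By concavity and continuity of $F$, this extends to all $q\in T_i$. Adding the analogous inequality for a cell $j$ yields

$$(b_i-b_j)(q'-q)\le8\delta_l\qquad\text{for }q\in T_i,\ q'\in T_j. \tag{11}$$

Let $P$ be a bisected interval that meets $T_j$. We claim that an endpoint of $T_j$ is at distance less than $|P|$ from $P$. Otherwise $q\pm|P|\in T_j$ for all $q\in P$. Then (11) gives $|P|\,|b_i-b_j|\le8\delta_l$ for all $i\in S'(P)$, and $P$ would not have been bisected.

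Consequently, at most six bisected intervals of each generation meet $T_j$. A bisected interval is longer than $16/K$, so there are at most $\log K$ generations. Hence $T_j$ contains at most $6\log K$ cut points.

The number of children that receive cell $j$ is at most one plus the number of kept points in $T_j$. Averaging over the $M$ residue classes, the children together receive at most

$$|S|\Big(1+\frac{6\log K}M\Big)\le|S|\Big(1+\frac\eta{2h}\Big)$$

cells. Each of the $h$ levels therefore costs at most $e^{\eta/2}N\le(1+\eta)N$ readings.

*Memory.* For each of the at most $h$ open nodes, we store at most $M$ summaries and the index of the current child, which is at most $K$. We also store a cell counter. All intervals and sets are functions of these data. The total is $O(hM(k+w))$ bits, which is the stated bound since $\log K\le w$. ∎

#### 3) Proof of Proposition 3

*Accuracy.* The slopes are sorted, so $x_j-x_i$ is nonincreasing for $i<j$, and $X_{c'}-X_c$ is nonincreasing for $c<c'$. In particular, $\iota$ is nondecreasing, and $a_c\le a$ if and only if $X_{c+1}(q_a)<X_c(q_a)$. If $S\supseteq\iota(J)$, then for $q\in J$ the block containing $\iota(q)$ is the first minimizer of $c\mapsto X_c(q)$.

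In a regular node, the sequence $X_c(q_a)$, $c(0)\le c\le c(k)$, decreases strictly while $a_c\le a$ and is nondecreasing afterwards. So step 3 finds $c(a)$.

In an irregular node, let $c$ be the discarded block and put $a:=a_c<a_{c-1}$. Then $X_{c+1}<X_c$ for $q\ge q_a$, and $X_{c-1}\le X_c$ for $q\le q_a$. So block $c$ never contains $\iota(q)$.

In both cases the children inherit the property $S\supseteq\iota(J)$. On a leaf,

$$0\le x_{i_-}(q)-x_{\iota(q)}(q)\le|J|(b_{i_+}-b_{i_-})\le1/K.$$

Rounding lowered $F$ by at most $1/K$, so the estimate is within $1/K$ of $F$.

*Size of the tree.* At depth $l$ (the root has depth $0$), let $m_l$ be the number of non-leaf nodes and $n_l$ the total length of all lists. The numbers $b_{i_+}-b_{i_-}$ at a given depth sum to at most $1$, and they exceed $k^l/K$ at non-leaf nodes. Hence $m_l\le\min\{k^l,Kk^{-l}\}$. The depth is thus at most $1+\log K/\log k$, and $\sum_lm_l\le4\sqrt K\le4\kappa N$.

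The list of child $a$ has at most $\iota(q_a)-\iota(q_{a-1})+1+2(\lambda-1)$ cells. Since $2k(\lambda-1)\le|S|/2$, we get $n_{l+1}\le N+km_l+n_l/2$. Therefore

$$\sum_ln_l=O\Big(\frac{N\log K}{\log k}+kN\Big). \tag{12}$$

*Readings.* A test "$a_c\le a$" costs at most $2\lambda$ readings. Regularity is decided with $O(k)$ tests: knowing $a_{c-1}$, test whether $a_c\le a_{c-1}-1$, and if not, raise $a$ from $a_{c-1}$ until $a_c$ is found. Step 3 in a regular node also takes $O(k)$ tests in total. These operations and step 1 cost $O(|S|+k)$ readings per non-leaf node and $|S|$ per leaf. Their total obeys the bound (12).

An irregular node costs at most $k|S|\le4k^2\lambda$ further readings. Its discarded block lies strictly between $c(0)$ and $c(k)$. It therefore consists of exactly $\lambda$ cells, each satisfying $i_-<i<i_+$. Charge $4k^2$ readings to each of them.

By monotonicity of $\iota$, two nodes that satisfy $i_-<i<i_+$ for the same $i$ cannot have disjoint interiors, so one descends from the other. A discarded cell is absent from all descendants. Each cell is thus charged at most once, for a total of at most $4k^2N$. With $k=\lceil(\log K)^{1/3}\rceil$, the overall count is $O(N\log K/\log\log K)$.

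*Memory.* Each open non-leaf node stores $a$, $c(a-1)$, $c(a)$, $c(k)$ and the number of its discarded block, if any. This takes $O(\log k)$ bits per node and $O(\log K)$ bits in all. These data determine every open list, recursively from the root. The operation in progress needs a bounded number of counters, cell indices and rounded offsets, each of $O(w)$ bits. ∎

#### 4) Proof of Theorem 1

If $s\in[-\frac12,\frac12]^N$, an accurate estimator reads every cell at $t=0$. Indeed, replacing an unread offset by $-\frac32$ would leave the estimate unchanged and lower $F(0)$ by at least $1>2/K$.

Fix $\eta\in(0,1)$ and define

$$h_-:=\Big\lfloor\frac{\log K}{2\log(50\kappa wB/\eta^2)}\Big\rfloor,\qquad h_+:=\Big\lceil\frac{\log K}{2\log(B/w^5)}\Big\rceil,$$

the latter for $B\ge w^6$. Both are at most $w$.

If $h_-\ge1$, then (6) holds with $h=h_-$. Apply Proposition 1 to a discharge that reaches $q=1$, and add the $N$ initial readings. This gives

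$$R(B)\ge1+(1-\eta)h_-, \tag{13}$$

which also holds when $h_-=0$.

If $B\ge w^6$, then $K^{1/(2h_+)}\le B/w^5$. The estimator of Proposition 2 with $h=h_+$ then uses $O(\eta^{-1}B/w^2)$ bits, which is at most $B$ for large $K$. Hence

$$R(B)\le(1+\eta)h_+. \tag{14}$$

For (i), take $\eta=\frac12$. Inequality (13) gives the lower bound for $B\ge w$, and (14) gives the upper bound for $B\ge w^6$. For $C_0w\le B<w^6$ we have $\log B=\Theta(\log\log K)$, and Proposition 3 applies.

In case (ii), $1+h_-=h_+=\lceil1/(2\gamma)\rceil$ for large $K$. In case (iii), both $h_-$ and $h_+$ are asymptotic to $\log K/(2\log B)$, which tends to infinity. In both cases the result follows from (13) and (14) on letting $K\to\infty$ and then $\eta\to0$. ∎

#### 5) Proof of Theorem 2

(i) Let $k:=\lfloor B/C\rfloor$, with $C$ a large absolute constant, and let $\ell:=k^2/K$. Choose an integer $j$ with $|q-j\ell/4|\le\ell/8$. Read all cells and form their summary on $[0,1]\cap[(j-2)\ell/4,(j+2)\ell/4]$, with $\delta=1/K$. Output $\widehat F(q)$ until $|q-j\ell/4|=\ell/2$, then start again.

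Condition (3) holds, so Lemma 1 gives accuracy. The summary, the integer $j$ and a cell counter take $O(k+w)$ bits, which is at most $B$ for suitable $C$ and $C_1$. Between two scans, $\Lambda$ grows by at least $3\ell/8$. This gives the stated count.

(ii) Put $K':=(200\kappa B)^2\le K$, and take a square wave that moves $q$ back and forth between $0$ and $K'/K$. Replacing $L$ by $LK'/K$ leaves the $b_i$ unchanged, turns $K$ into $K'$ and preserves SA2. For this problem, (6) holds with $h=1$ and $\eta=\frac12$. The initial SOCs given by Proposition 1 lie in $[1-\Delta,1]$, so they are admissible for the original problem.

Under this single law, each period costs at least $N/2$ readings on average and adds $2K'/K$ to $\Lambda$. Summing over the periods, some initial condition costs at least $NK\Lambda(t)/(4K')$ readings. ∎

## VI. Numerical illustration

The staircase in Theorem 1(ii) begins as follows.

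| Memory $B=K^\gamma$ | $\gamma>\frac12$ | $\frac14<\gamma<\frac12$ | $\frac16<\gamma<\frac14$ | $\frac18<\gamma<\frac16$ |
|---|---|---|---|---|
| Limit of $R(B)$ | 1 | 2 | 3 | 4 |

We evaluate the formulas, without simulation, for a pack of the size considered in [1]. Take $N=200$, capacities from $5.4$ to $6.6$ Ah, $L=3.9$ Ah and $\varepsilon=10^{-3}$. Then $\Delta\approx0.131$ and $K\approx131$, so (3) holds on $P=[0,1]$ with $k=12$ and $\delta=1/K$. The summary takes $96$ bits, plus $11$ for $g_0$ and $8$ for the cell counter. Within model (1), $115$ bits and one reading of each cell therefore give the required accuracy for every admissible current.

This pack is on the first step of the staircase. Condition (6) needs much larger values of $K$, so the lower bounds describe scaling and do not constrain this example.

## VII. Conclusion

For series packs with known parameters and well-spread capacities, we have determined asymptotically how many voltage readings a finite-memory estimator of the minimum SOC needs. With memory comparable to that of [1], permanent monitoring can be replaced by $\Theta(\log K/\log\log K)$ readings per cell in a discharge. Oscillating currents can instead force $\Theta(K/\log^2K)$ readings per cell and per unit of throughput.

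The analysis assumes an exactly measured current and ignores readings made for voltage protection. It leaves open the exact value of $R(B)$ at the corners $\gamma=1/(2h)$, and whether Proposition 3 extends to inexact readings.
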